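# Rounding undirected multicommodity flows with congestion poly(log log k)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss incurred when each commodity of a multicommodity flow must be shipped on a single path. We prove that in an undirected network with $k$ commodities, every fractional flow can be rounded in randomized polynomial time so that the load of each edge is at most $(\log\log k)^{O(1)}$ times the sum of its fractional load and the largest demand that used it. This gives a $(\log\log k)^{O(1)}$-approximation algorithm for minimum-congestion unsplittable flow in undirected networks. The bound depends neither on the size of the network nor on the magnitudes of the demands and capacities.

Raghavan and Thompson obtained the bound $O(\log n/\log\log n)$ for networks with $n$ nodes, and known techniques give a bound polylogarithmic in $k$. The loss can be $\Omega(\log\log k/\log\log\log k)$, so our bound is optimal up to the exponent.

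The size of the network is eliminated by a structure theorem. Up to a factor of $O(\log\log k)$, the worst loss for $k$ unit demands occurs in networks with $k^{O(\log k)}$ edges.

## 1 Introduction

In a multicommodity flow, the demand of a commodity may be spread over many paths. Many applications require a single path for each commodity. The aim is then to minimize the *congestion*, the largest ratio of the load of an edge to its capacity. The usual method is to compute a fractional flow and round it, and the question is how much the rounding must lose.

The corresponding question for cuts and fractional flows is well understood. Leighton and Rao [17] bounded the min-cut max-flow ratio for uniform demands by $O(\log n)$. The first extensions to general demands depended on the size of the network or of the numbers in it. Plotkin and Tardos [21] showed that the worst ratio occurs, up to a constant, with demands polynomial in the number $k$ of commodities. They thereby obtained a bound in terms of $k$ alone. The correct order is $\Theta(\log k)$ [4, 19]. Our purpose is to find a nearly correct bound in terms of $k$ alone for the step from fractional flows to paths.

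Randomized rounding [24] loses a factor of $O(\log n/\log\log n)$, which is optimal in directed networks [10]. In undirected networks, the lower bounds of Andrews and Zhang [3] and of Andrews et al. [2] give a loss of $\Omega(\log\log n/\log\log\log n)$, with polynomially many unit demands. Better rounding is known when the flow paths are short [13, 18]. A bound polylogarithmic in $k$ follows from well-linked decompositions [6] and the cut-matching game [15]. We know of no better published bounds for general undirected networks. The algorithms of Rao and Zhou [25], Andrews [1], Chuzhoy [9], and Chalermsook et al. [5] achieve much smaller congestion, but satisfy only a polylogarithmic fraction of the demand.

We show that all of the demand can be routed with a loss of $(\log\log k)^{O(1)}$. In particular, if the cut condition holds and no demand exceeds the smallest capacity, then there is an unsplittable flow with congestion $\log k\,(\log\log k)^{O(1)}$. Here $\Omega(\log k)$ is necessary even for fractional flows. For $k$ unit demands, the result also proves the conjecture of Chekuri, Shepherd and Weibel [7], that integer and fractional flow-cut gaps are comparable, with $(\log\log k)^{O(1)}$ in place of a constant.

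The proof has the same outline as that of [21]: we bound the unwanted parameter by a function of $k$, and then apply a bound that depends on that parameter. Section 3 contracts the network to $k^{O(\log k)}$ edges in such a way that integral routings can be lifted back. Chuzhoy [8] proved a theorem of this kind for fractional flows. We follow her plan of either simplifying a region or showing that it can route everything. The main addition is a construction that doubles the capacity of an integral router at an additive constant cost.

Sections 4–6 prove the bound $(\log\log m)^{O(1)}$ for networks with $m$ edges. There we round at random and repair the few overloaded edges. The repair cuts out parts of paths between early and late collisions, in the spirit of the rerouting lemma of [21]. Contracting small well-linked clusters is an idea of Andrews [1], and repairing in a sampled graph is modeled on [25].

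Our $k$ counts the paths to be found. If an integer demand may be split into unit paths, then $k$ becomes the total demand. Whether the same bound holds for integer flows with $k$ commodities and arbitrarily large demands remains open. We have not tried to optimize the exponent.

## 2 Definitions and Notation

An instance consists of an undirected graph $G=(V,E)$, capacities $u(e)>0$, and $k$ commodities. Commodity $i$ has ends $s_i\ne t_i$ and demand $d_i>0$. We write $f_i(e)$ for the flow of commodity $i$ on $e$, and $f(e)=\sum_i f_i(e)$. A flow is *unsplittable* if each commodity uses one path.

Most of the paper concerns multigraphs with unit capacities. A *request* is a pair of vertices with unit demand. A *routing* assigns a path to each request. The *load* of an edge is the number of paths through it, and the *congestion* is the largest load. Fractional routings are defined similarly. Walks may always be shortened to paths.

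We write $\delta(S)$ for the set of edges leaving $S$, called its *boundary*, and $e(A,B)$ for the number of edges between $A$ and $B$. When $A$ is a subset of a specified set $X$, $\operatorname{out}(A)$ is the number of edges of $\delta(X)$ with an end in $A$. Demands satisfy the *cut condition with factor $\gamma$* if every $S$ separates at most $\gamma|\delta(S)|$ demand. A multiset $T$ of vertices is *$\alpha$-well-linked* if $|\delta(S)|\ge\alpha\min(|T\cap S|,|T\setminus S|)$ for all $S$. A vertex set $P$ is a *$C$-router* if every family of disjoint pairs from $P$ can be routed with congestion $C$.

Logarithms are to base 2. In asymptotic bounds, $\log x$ and $\log\log x$ are taken to be at least 2. "One can find" refers to a randomized polynomial-time algorithm that succeeds with high probability. Failure probabilities can be made inverse polynomial in the size of the whole input, by checking and repeating or, in Fact 2.4, by padding the graph with pendant vertices.

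We use the max-flow min-cut theorem, the integrality of single-commodity flows, Chernoff bounds, and the following results.

**Fact 2.1** [4, 19] Demands on $q$ pairs that satisfy the cut condition with factor $\gamma$ have a fractional routing with congestion $O(\gamma\log q)$. Given $q$ terminals and $\alpha$, one can either find a cut showing that they are not $\alpha$-well-linked, or certify that they are $\Omega(\alpha/\log q)$-well-linked.

**Fact 2.2** [13, 18] From a fractional routing with congestion $\gamma$ whose paths have at most $h$ edges, one can find a routing with congestion $O(\gamma+\log h)$.

**Fact 2.3** [15] For a set of $2q$ points, one can propose $O(\log^2 q)$ bisections adaptively with the following property. If each is answered by a perfect matching across it, then the union of the matchings has edge expansion at least $1/2$.

**Fact 2.4** [9] If $q$ terminals are $\alpha$-well-linked, $\alpha\le1$, then one can find a $C_0$-router consisting of at least $\alpha q/\operatorname{polylog}q$ of them. Here $C_0$ is an absolute constant, and the routings can also be found.

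Chuzhoy partitions the terminals into groups of size $\operatorname{polylog}(q)/\alpha$, so that any pairs having at most one terminal in each group can be routed with constant congestion. Fact 2.4 takes one terminal from each group.

**Fact 2.5** [5] There is a constant $c$ with the following property. If requests in a multigraph of size at most $m$ have a fractional routing with congestion $\log^{-c}m$, then one can find a routing with constant congestion.

**Fact 2.6** [12, 22] In a connected multigraph of size at most $m$, one can find a laminar family $\mathcal L$ of nonempty proper vertex sets with the following property. If each $S\in\mathcal L$ separates at most $\gamma|\delta(S)|$ requests, then the requests have a fractional routing with congestion $\gamma\operatorname{polylog}m$.

**Fact 2.7** (Cheeger's inequality and [20]; see [16, Theorem 2.2]) Let $R$ be a graph with at least $2\sigma$ vertices and degrees bounded by a constant $\Delta$. Let $W$ be the transition matrix of the walk that follows each incident edge with probability $1/(2\Delta)$ and otherwise stays in place. Given $0<\phi<1$, one can obtain one of the following:

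1. a set $A$ with $|A|\le\sigma$ and $|\delta(A)|<|A|/32$;
2. a set $A$ with $|A|\le|R|/2$ and $|\delta(A)|<\phi|A|$;
3. a guarantee that, for all $x,y$, we have $W^t(x,y)\le2/\sigma$ for $t\ge t_1=O(\log\sigma)$, and $1/2\le|R|W^t(x,y)\le3/2$ for $t\ge t_2=O(\phi^{-2}\log|R|)$.

## 3 Routing in Networks with Few Commodities

In this section we state the main result and remove the dependence on the size of the network.

**Theorem 3.1** If $k$ requests in an undirected multigraph have a fractional routing with congestion 1, then one can find a routing with congestion $(\log\log k)^{O(1)}$.

We may assume that $G$ is connected. We may also assume that it has maximum degree 5, and that the ends of the requests are $2k$ distinct *terminals* of degree one. To arrange this, move each end to a new pendant vertex. Then replace each other vertex of degree $d$ by a $d\times d$ grid, attaching its $i$th edge to the $i$th diagonal vertex. Flow passing from edge $i$ to edge $j$ uses row $i$ and column $j$, so the fractional congestion remains at most 1. Contracting the grids recovers a routing in the original graph.

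Call a set $X$ of nonterminals *$C$-contractible* if every family of disjoint pairs of edges of $\delta(X)$ can be joined inside $G[X]$ with congestion $C$. The main result follows from the next two theorems.

**Theorem 3.2** In a connected graph of maximum degree 5 with $2k$ terminals of degree one, one can find a partition of the nonterminals into $k^{O(\log k)}$ sets. Each set has at most $2k$ boundary edges and is $O(\log\log k)$-contractible.

**Theorem 3.3** If requests in an undirected multigraph with $m$ edges have a fractional routing with congestion 1, then one can find a routing with congestion $(\log\log m)^{O(1)}$.

**Proof of Theorem 3.1:** Contract the sets given by Theorem 3.2. The fractional routing survives, and the new graph has $k^{O(\log k)}$ edges. Theorem 3.3 gives a routing in it with congestion $\gamma=(\log\log k)^{O(1)}$. Within each contracted set we must join pairs of boundary edges, each edge being in at most $\gamma$ pairs. Greedy coloring divides these pairs into $2\gamma$ families of disjoint pairs. Routing all the families gives congestion $O(\gamma\log\log k)$. ∎

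We record the consequences for general demands before proving the two theorems.

**Corollary 3.4** Let $f$ be a flow satisfying the demands of $k$ commodities in an undirected network. Let $D(e)$ be the largest demand of a commodity with positive flow on $e$, or zero if there is none. One can find an unsplittable flow whose load on every edge $e$ is at most
$$(\log\log k)^{O(1)}\,\bigl(f(e)+D(e)\bigr).$$
Minimum-congestion unsplittable flow in undirected networks has a randomized polynomial-time $(\log\log k)^{O(1)}$-approximation algorithm.

**Proof:** Group $j$ consists of the commodities with $2^{j-1}<d_i\le2^j$. Let $x_j(e)$ be the sum of $f_i(e)/d_i$ over this group. Apply Theorem 3.1 to the group in the multigraph having $\lceil x_j(e)\rceil$ copies of $e$. If $\beta$ is the bound of that theorem, the total load on $e$ is at most
$$\beta\sum_j2^j\lceil x_j(e)\rceil\le\beta\,(2f(e)+4D(e)).$$

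For the approximation algorithm, find the least $\eta$ for which some flow obeys the capacities $\eta u(e)$ and sends commodity $i$ only over edges with $d_i\le\eta u(e)$. This takes polynomially many linear programs. The optimum is at least $\eta$, and both $f(e)$ and $D(e)$ are at most $\eta u(e)$. ∎

**Remark:** Fact 2.1 now gives the bound $\log k\,(\log\log k)^{O(1)}$ under the cut condition, when no demand exceeds the smallest capacity. Also, a basic solution of the path formulation splits at most $|E|$ commodities. Hence $k$ may be replaced by $\min(k,|E|)$ in Corollary 3.4.

To prove Theorem 3.2 we first construct large routers. Let $b_0$ be a sufficiently large constant.

**Lemma 3.5** Let $X$ have $b\ge b_0$ boundary edges. Suppose it contains $b^2$ disjoint connected vertex sets, called *hubs*, each with a chosen vertex called its *root*. One can find either

- a set $S\subseteq X$ that contains a hub and has $|\delta(S)|\le b/2$, or
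- an $O(\log\log b)$-router in $G[X]$ consisting of at least $b/8$ roots.

**Proof:** We stop if we meet a set $S$ of the first kind, so assume that this never happens. By Facts 2.1 and 2.4, there is $\ell=\operatorname{polylog}b$ such that, given $q\le b^2$ terminals and $\alpha\le1$, we can find either a cut violating $\alpha$-well-linkedness or a $C_0$-router of size at least $\alpha q/\ell$. Put $\kappa=16b\ell\log b$. We use two operations.

*Tightening.* Let $Y\subseteq X$ have at most $K$ boundary edges, where $K\ge b$, and contain $M\ge K$ hubs. Start with the single piece $Y$. Whenever two hubs contained in a piece can be separated within that piece by fewer than $b/8$ edges, split the piece along such a cut.

After $t$ splits, each of the $t+1$ pieces contains a hub. Thus $(t+1)b/2<K+tb/4$, which gives $t+1<4K/b$. At most $K/2$ edges are cut, and so at most $K/2$ hubs are broken. Some final piece $Y'$ therefore contains $M'\ge Mb/(8K)$ hubs and has at most $3K/2$ boundary edges.

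Consider only the roots of hubs contained in $Y'$. They have the following property:

> (∗) Any two disjoint sets of $j\le b/8$ roots are matched by $j$ edge-disjoint paths in $G[Y']$.

Otherwise there is a cut of $c<b/8$ edges with more than $c$ roots on each side. It breaks at most $c$ hubs, so each side contains a hub, and we would have split $Y'$.

*Quartering.* Suppose that $M'\ge16\kappa$ and $K\ge2\kappa$. Set $\alpha=8b\ell/M'$ and start with the single piece $Y'$. While a piece has more than $M'/8$ roots, apply the alternative above to those roots. If it returns a router, the router has at least $b$ roots and we stop. Otherwise split the piece along the cut returned.

Charge each cut to the roots on the side that has fewer of them. At most $\alpha M'\log M'\le\kappa$ edges are cut in all. If no router is found, combine pieces into four disjoint sets with at least $M'/8$ roots each. Each of these sets contains at least $M'/16$ hubs and has at most $2K$ boundary edges.

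Let $x_0$ be the largest power of two not exceeding $b/(16\ell)$. Let $I$ be the largest integer with $2^Ix_0\le b/4$. Then $2^I\le8\ell$, so $I=O(\log\log b)$. Define
$$K_i=2^{I-i+1}\kappa,\qquad Q=128K_0/b,\qquad M_i=K_0Q^{i+1}.$$
We claim the following for $0\le i\le I$. If $Y$ has at most $K_i$ boundary edges and contains at least $M_i$ hubs, then $2^ix_0$ of their roots form a $(C_0+6i)$-router in $G[Y]$.

Tightening gives a set $Y'$ with $M'\ge16K_0Q^i$ hubs. If $i=0$, take $\lfloor b/8\rfloor$ of their roots. They are 1-well-linked by (∗), so they contain a $C_0$-router of size $x_0$.

If $i>0$, apply quartering. Either it finds a sufficiently large router, or induction applies to each of the four sets. In the latter case we obtain routers $P_1,\dots,P_4$ in disjoint subgraphs, each of size $x=2^{i-1}x_0$. Declare half of each router *external* and the other half *spare*. We show that the $2x$ external roots form the required router.

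Take any disjoint pairs of external roots, and suppose that $m_{jl}$ of them go between $P_j$ and $P_l$. Reserve $m_{jl}$ spare roots in each of these two routers, and match them by edge-disjoint paths using (∗). There are enough spare roots, since $\sum_{l\ne j}m_{jl}\le x/2$. The six path systems have total congestion at most 6. What remains is a family of disjoint pairs within each $P_j$. This proves the claim.

Finally, $M_I=b(\log b)^{O(\log\log b)}\le b^2$ and $b\le K_I$. The claim therefore applies to $X$ with $i=I$. ∎

**Lemma 3.6** Let $X$ be a nonempty set of nonterminals with $b$ boundary edges. One can do one of the following:

1. establish that $X$ is $O(\log\log b)$-contractible;
2. split $X$ into $A,B$ with $\operatorname{out}(A),\operatorname{out}(B)\ge\max(1,4e(A,B))$;
3. partition $X$ into at most $7b^4$ sets, each with at most $b/2$ boundary edges.

**Proof:** Since $G$ is connected, every component of $G[X]$ has a boundary edge. If $G[X]$ is disconnected, we have outcome 2. If it is connected and $b<b_0$, we have outcome 1.

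Otherwise maintain a partition of $X$ into connected parts with at most $b/2$ boundary edges each, starting with singletons. If there are at most $7b^4$ parts, we have outcome 3. If there are more, mark one vertex in each part. In a rooted spanning tree of $G[X]$, repeatedly cut off a lowest subtree containing more than $b^2$ marks. Each such subtree has at most $5b^2+1$ marks, so we obtain $b^2$ hubs. Apply Lemma 3.5.

Suppose we obtain a set $S$ with $|\delta(S)|\le b/2$ that contains a hub. We show how to decrease the number of parts, after which we start again. At most $b/2$ parts are broken by $S$, so more than $b^2-b/2$ parts lie inside it. For each broken part $Y$ in turn, use the inequality
$$|\delta(S\setminus Y)|+|\delta(Y\setminus S)|\le|\delta(S)|+|\delta(Y)|.$$
It allows us to replace either $S$ by $S\setminus Y$, or $Y$ by $Y\setminus S$, without increasing its boundary. Now make $S$ a part in place of the parts inside it, and split $S$ and the shrunken parts into components. This creates at most $(b/2)(b/2+1)$ parts, fewer than were removed.

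Suppose instead that we obtain a router $P$. Try to send one unit from each boundary edge to $P$ inside $G[X]$, with capacity 32 on each edge and at each vertex of $P$. If this succeeds, any pairing of boundary edges reduces to at most 64 families of disjoint pairs in $P$. This is outcome 1.

If it fails, we find a split of $X$ into $A,B$ with
$$\operatorname{out}(A)>32\,e(A,B)+32\,|P\cap A|.$$
Both $e(A,B)$ and $|P\cap A|$ are then less than $b/32$. So $B$ has more than $e(A,B)$ roots, and contains a hub. If $|\delta(B)|\le b/2$, we decrease the number of parts as above. Otherwise $\operatorname{out}(B)>b/2-b/32>4e(A,B)$, which is outcome 2. ∎

**Proof of Theorem 3.2:** Apply Lemma 3.6 recursively, starting with the set of all nonterminals. In outcome 2, let $x\le y$ be the two values of $\operatorname{out}$, and let $c=e(A,B)\le x/4$. Then
$$(x+c)^2+(y+c)^2\le(x+y)^2.$$
Thus repeated uses of outcome 2 divide a set with at most $b$ boundary edges into at most $b^2$ sets, each with at most $b$ boundary edges. Each of these is final or is divided by outcome 3. The largest possible number $\nu(b)$ of final sets satisfies $\nu(b)\le7b^6\nu(b/2)$ for $b\ge b_0$, and is bounded by a constant for smaller $b$. Hence $\nu(2k)=k^{O(\log k)}$. ∎

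## 4 Routing in Networks without Weak Cuts

The remaining sections prove Theorem 3.3. We may assume that $m$ exceeds a large constant. All graphs that occur have size $m^{O(1)}$. Put
$$L=\lceil\log m\rceil,\qquad\lambda=\log L,\qquad\sigma=L^{c_0},$$
where the constant $c_0$ is chosen below. A vertex set $U$ of a graph $H$ is a *weak cut* if
$$4|\delta(U)|<\min(|U|,\,|V(H)\setminus U|,\,2\sigma).$$

**Theorem 4.1** Let $H$ have degrees bounded by a constant $\Delta$. Given requests with a fractional routing of congestion $\gamma=O(\lambda)$, one can find either a weak cut or a routing with congestion $O(\lambda^2)$.

If $H$ has fewer than $4\sigma$ vertices, this follows from Fact 2.2, so assume otherwise. Set $\phi=1/(32\log|V(H)|)$. Call a set $R$ of at least $2\sigma$ vertices an *expander* if $H[R]$ satisfies outcome 3 of Fact 2.7. We use common values $t_1=O(\lambda)$ and $t_2=O(L^3)$, the latter independent of $c_0$.

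**Lemma 4.2** One can find either a weak cut, or disjoint expanders together with a path from every vertex to one of them, these paths having congestion at most 8.

**Proof:** Start with no expanders. If the paths do not exist, a maximum flow computation gives a set $S$, disjoint from the present expanders, with $8|\delta(S)|<|S|$. Partition $S$ by applying Fact 2.7 to parts of size at least $2\sigma$, splitting whenever it returns a set. If some part is an expander, add it and repeat.

Otherwise all parts end up smaller than $2\sigma$. Charge each cut to the vertices of the returned set. A vertex is charged $1/32$ at most once, and $\phi$ at most $\log|V(H)|$ times. So at most $|S|/16$ edges are cut, and the boundaries of the parts total less than $|S|/4$. One of the parts is a weak cut. ∎

Call these paths *access paths*, and let $a(x)$ be the end of the access path of $x$. We take $a(x)=x$ for vertices of expanders. Each vertex equals $a(x)$ for $O(1)$ vertices $x$. The expander containing $a(x)$ is the *home* of $x$.

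Let $H'$ be obtained by identifying vertices with the same home. A cut of $H'$ with fewer than $\sigma/2$ edges is a weak cut of $H$, so assume there is none. Take the family $\mathcal L$ of Fact 2.6 for $H'$, and regard its members as vertex sets of $H$.

A *class* is an edge set of one of two kinds: the boundary $\delta(S)$ of some $S\in\mathcal L$, or the set of all edges having an end with a given home. We need the following observation.

> (∗∗) If two edges share a class and neither belongs to $\delta(S)$, where $S\in\mathcal L$, then they lie on the same side of $S$.

For a class of the second kind, this holds because $S$ does not separate vertices with the same home. For a class $\delta(S')$, an edge inside $S$ and an edge outside $S$ would make $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ all nonempty. This contradicts laminarity.

**Lemma 4.3** Let $\epsilon\le1$ be an inverse polynomial in $L$, and let $c_0$ be sufficiently large in terms of its degree. Suppose we are given $m^{O(1)}$ functions $w:E(H)\to[0,1]$, each supported on a class. One can choose a path for each request, delete subpaths called *gaps*, and mark some edge occurrences in the gaps, so that:

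1. the undeleted edge occurrences have congestion $O(\lambda)$;
2. the first and last edges of every gap are marked;
3. a gap whose ends are separated by $S\in\mathcal L$ has a marked edge in $\delta(S)$;
4. for each $w$, the sum of $w(e)$ over marked occurrences is at most $\epsilon(w(E)+\sigma)$.

**Proof:** Choose the paths independently according to the fractional routing. With high probability every load is at most $L^2$. Put $p=\epsilon/L^2$ and $h=L^2/p$. Give each edge occurrence the color red with probability $p$, and independently the color blue with probability $p$.

Traverse each path as follows. From a red edge, jump to the last blue edge that comes later on the path and shares a class with it, if there is one. In all other cases move to the next edge. The edges reached in this way are *visited*.

With high probability each path visits at most $h$ edges of any class $F$. To see this, fix the blue colors and reveal the red ones during the traversal. At most $h/2$ edges of $F$ are visited up to the first visited red one. After that, the traversal is at or beyond the last blue edge of $F$, or no blue edge of $F$ remains. Fewer than $h/2-1$ edges of $F$ follow its last blue edge, counting the whole path if it has none. Each of these statements fails with probability $e^{-\Omega(L^2)}$.

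Call an edge *overloaded* if at least $C$ paths visit it, where $C\ge2e\gamma$ is chosen below. Keep the visited occurrences that are uncolored and not overloaded. Mark the other visited occurrences. The gaps are the maximal runs of occurrences that are not kept.

Both ends of a jump are marked, which gives property 2. Consecutive visited edges are adjacent or share a class, so (∗∗) gives property 3. The kept occurrences have congestion less than $C$.

For property 4, fix $w$. The weight of the colored visited occurrences on one path is at most the minimum of $h$ and the weight of all its colored occurrences. These minima are independent, and their expectations total at most $2p\gamma w(E)$. With high probability their sum is at most $4p\gamma w(E)+hL^2$.

For overloaded edges we use the disjoint-witness method of Erdős and Tetali [11]. Repeatedly select the heaviest remaining overloaded edge in the class of $w$. Choose $C$ paths that visit it, and discard the at most $Ch$ edges of the class that these paths visit. The selected set $B$ has at least a $1/(Ch)$ fraction of the overloaded weight. It is *witnessed*, meaning that its edges can be assigned pairwise disjoint sets of $C$ paths containing them.

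A fixed set $B'$ is witnessed with probability at most $(\gamma^C/C!)^{|B'|}\le2^{-C|B'|}$. Hence
$$\mathbb E\sum_{B'\text{ witnessed}}\ \prod_{e\in B'}w(e)\le\exp\bigl(2^{-C}w(E)\bigr).$$
Every subset of $B$ is witnessed, so the sum is at least $\prod_{e\in B}(1+w(e))\ge2^{w(B)}$. By Markov's inequality, $w(B)\le2^{1-C}w(E)+L^2$ with high probability.

The total marked weight is therefore at most
$$4p\gamma\,w(E)+hL^2+L^2Ch\bigl(2^{1-C}w(E)+L^2\bigr).$$
Since $h$ is polynomial in $L$, some $C=O(\lambda)$ makes the coefficient of $w(E)$ at most $\epsilon$. The other terms are at most $\epsilon\sigma$ when $c_0$ is large enough. ∎

**Proof of Theorem 4.1:** Apply Lemma 4.3 with $\epsilon=1/(t_2L^{c_1})$, for a large constant $c_1$. Use the indicator functions of $\delta(S)$ for $S\in\mathcal L$. Also use, for every expander $R$ with walk matrix $W$ and every $y\in R$, the function
$$w_y(e)=\frac\sigma4\sum_{x\in e,\ a(x)\in R}W^{t_1}(a(x),y).$$
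Its values are at most 1. Since $W$ is doubly stochastic, $w_y(E)=O(\sigma)$.

It remains to connect the two ends of each gap. A gap end is either the end of a request or is next to a kept edge. So each vertex is a gap end $O(\lambda)$ times. Since $|\delta(S)|\ge\sigma/2$, each $S\in\mathcal L$ separates at most $3\epsilon|\delta(S)|$ gaps.

Form $H''$ by retaining each edge of $H'$ independently with probability $1/t_2$. The minimum cut of $H'$ is at least $\sigma/2$, which is much larger than $t_2L^2$. By Karger's sampling theorem [14], with high probability every cut retains at least half its expected number of edges. By Chernoff bounds, the retained edges have $w_y$-weight $O(\sigma/t_2)$ for every $y$.

Regard each gap as a request between the homes of its ends. By Fact 2.6, these requests satisfy the cut condition in $H'$ with factor $\epsilon\operatorname{polylog}m$. By Fact 2.1, they have a fractional routing in $H''$ with congestion $L^{-c_1}\operatorname{polylog}m$. For large $c_1$, Fact 2.5 routes them in $H''$ with constant congestion.

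To realize these paths in $H$, we must connect certain pairs $x,x'$ that have the same home $R$. Each such vertex is a gap end or an end of a retained edge. Use their access paths, which have total congestion $O(\lambda)$. This leaves requests $(a(x),a(x'))$ inside $R$.

Let the vector $z$ count the ends of these requests at each vertex of $R$. Its entries are $O(\lambda)$. By properties 2 and 4 and the bound on retained edges, all entries of $zW^{t_1}$ are $O(1/t_2)$. Multiplication by $W$ does not increase the largest entry.

Route a request $(v,v')$ fractionally by the walk of length $2t_2$ from $v$, conditioned on ending at $v'$. At time $t\le t_2$ it is at $y$ with probability
$$\frac{W^t(v,y)\,W^{2t_2-t}(y,v')}{W^{2t_2}(v,v')}\le3W^t(v,y).$$
The symmetric bound holds in the second half of the walk. The fractional congestion is thus at most
$$3\max_y\sum_{t\le t_2}(zW^t)(y)=O(\lambda t_1+1)=O(\lambda^2).$$
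The walks have length $O(L^3)$, so Fact 2.2 gives a routing with congestion $O(\lambda^2)$. ∎

## 5 Routing across Small Cuts

Theorem 4.1 will be applied recursively to nested regions. The difficulty is that paths entering a region add to the load inside it, and the recursion may be deep. In this section we show how to reduce that load, except on a set of edges that can be dealt with at once.

A *chain* in a graph $X$ consists of a partition of its vertices into *slabs* $V_1,\dots,V_T$ and a family of paths called *wires*. An edge between different slabs is a *link*. We require that:

- each wire visits the slabs in nondecreasing order;
- each edge inside a slab lies on at most one wire;
- each link lies on at least one wire.

The *multiplicity* of the chain is the largest number of wires on a link. A *layer* is a partition of $V(X)$ into *pieces*, together with a chain in the subgraph induced by each piece.

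**Lemma 5.1** Let $q$ requests in $X$ satisfy the cut condition with factor $\gamma\ge1$. One can find a routing and $\operatorname{polylog}q$ layers with the following properties. Each layer has at most $q$ edges between pieces. Each chain has at most $q$ wires and multiplicity $O(\gamma\log q)$. The load is $\gamma\operatorname{polylog}q$ on every edge, and $\operatorname{polylog}q$ on every edge that is not a link in any layer.

**Proof:** We route at least half of the requests, as in [6, 15], and repeat $O(\log q)$ times. Put $\rho=\lceil4\gamma\log2q\rceil$. Start with the single piece $V(X)$.

In each piece, apply Fact 2.3 to the ends of the requests lying in that piece. Answer each bisection by an integral flow between its halves, within the piece, with capacity $\rho$ on each edge. If there is no such flow, there is a cut of $c$ edges with more than $\rho c$ ends on each side. Split the piece along it, postpone the requests that it separates, and restart in both new pieces.

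Charging each cut to the side with fewer ends shows that at most $2q\log(2q)/\rho\le q/(2\gamma)$ edges are cut. Summing the cut condition over the final pieces shows that at most $q/2$ requests are postponed.

We choose each flow to have minimum cost, where in each direction the first unit on an edge is free and each further unit costs 1. Take optimal dual potentials, and let the slabs be their level sets in increasing order. By complementary slackness, an edge between slabs carries at least one unit forward and none backward. An edge inside a slab carries only free flow, so its net flow is at most one. Cycles of the flow lie within slabs and can be discarded. The remaining flow paths are the wires of a chain of multiplicity at most $\rho$.

For each $j$, the $j$th chains of the final pieces form a layer. Pieces with fewer chains are given a single slab and no wires. In each piece, the matchings form a graph of expansion at least $1/2$, in which the requests satisfy the cut condition with factor 2. Route them there with congestion $O(\log q)$ by Facts 2.1 and 2.2. Replacing matching edges by their wires gives the stated loads. ∎

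**Corollary 5.2** If $q$ requests satisfy the cut condition with factor $\gamma\ge1$, one can route them with congestion $\gamma\operatorname{polylog}q$.

Fix an integer $N$. Requests are *bundled* in $X$ if each has a *bundle* of $N$ paths in $X$ joining its ends, and every edge lies on at most $2N$ of all these paths. A request *uses* an edge if some path in its bundle does. Thus at most $2N$ requests use any edge, and bundled requests satisfy the cut condition with factor 2.

To *expose* an edge set $F$ in a subgraph means to route, within that subgraph, all unrouted requests whose bundles lie in it and use $F$. By Corollary 5.2 this costs congestion $\operatorname{polylog}(N|F|)$.

**Lemma 5.3** Let $X$ have a chain with $\mu$ wires and multiplicity at most $\rho$. Bundled requests, each of which uses a link, can be routed with load $\operatorname{polylog}(\mu N)$ inside slabs and $\rho\operatorname{polylog}(\mu N)$ on links.

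**Proof:** Replace each link by one copy for each wire on it, and let the bundles use a fixed copy. Subdivide links so that they join consecutive slabs. The wires are now edge-disjoint, and it suffices to achieve congestion $\operatorname{polylog}(\mu N)$.

A *section* is a component, containing a link, of the subgraph induced by an interval of slabs in which no wire begins or ends. Its *width* $\omega$ is the number of wires that meet it. Each of these wires crosses the whole interval within the section. So the section has exactly $\omega$ links between any two consecutive slabs of the interval.

First expose the at most $4\mu^2$ links incident with slabs containing wire ends. Every remaining bundle then lies in one of a family of disjoint sections. We describe a round that works inside a section $Y$ of width $\omega$ and costs congestion $\operatorname{polylog}(\mu N)$. It leaves all remaining bundles of $Y$ in disjoint sections of width at most $3\omega/4$. After $O(\log\mu)$ rounds no section remains.

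*Step 1: blocks.* Scan the slabs of $Y$ in order. Close a *block* as soon as the subgraph induced by its slabs has a component meeting more than $3\omega/4$ wires. This component is the *connector* of the block, and we choose a *root* in it. There may be a last block with no connector.

*Step 2: a separating set.* We construct an edge set $F$ with two properties.

- (a) For each component of $Y-F$, the number of its roots plus the number of incident edges of $F$ is at most $4\omega$.
- (b) If each edge of $F$ supplies one unit of flow, this flow can be sent to the roots with congestion $O(1)$, each root receiving at most one unit.

The construction resembles the boundary routings of [23]. Maintain a set $U$, initially $V(Y)$, with some tokens on its vertices. Scan the slabs, placing a token on each root when its slab is reached.

Suppose that at slab $t$ there are $2\omega+1$ tokens in $U$. By a minimum cut computation, find a subset $S$ of $U\cap(V_1\cup\dots\cup V_t)$ minimizing
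$$e(S,U\setminus S)-\tfrac12\operatorname{tokens}(S).$$
All tokens lie in these slabs, and at most $\omega$ edges lead to later slabs, so the minimum is negative. Remove $S$ from $U$. Add each edge from $S$ to the new $U$ to $F$, and place a token on its end in $U$. The new tokens lie in slabs up to $t+1$, and at most $2\omega$ tokens remain.

Each removed set has at most $2\omega+1$ tokens and at most $\omega$ outgoing edges. The final $U$ has at most $2\omega$ tokens. This proves (a).

For (b), minimality of $S$ implies, for every $A\subseteq S$,
$$2e(A,U\setminus S)\le2e(A,S\setminus A)+\operatorname{tokens}(A).$$
So each outgoing edge can send two units into $S$, with congestion 2, each token receiving at most one. Process the removed sets in reverse order. An outgoing edge sends its own unit together with the at most one unit received by the token it created. All flow ends at roots, which proves (b).

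*Step 3: requests that use $F$.* First consider those for which at least half the bundle paths use $F$. Each end of such a request can send one unit along these paths to their first edges in $F$, and from there to the roots by (b). The congestion, and the amount received by each root, are $O(1)$. By integrality, we obtain one path from each end to a root with the same bounds.

We are left with requests between roots. They have a fractional routing of congestion $O(1)$, obtained by joining these paths to the bundles. Hence $O(\omega)$ of them cross between any two consecutive slabs. Associate with each the interval of blocks between its roots, ignoring those whose two roots coincide. Every block belongs to $O(\omega)$ intervals.

Process the intervals in order of their first blocks. More than $\omega/2$ wires meet both connectors of the current request. One of them has been assigned only $O(1)$ earlier intervals containing the current first block. Assign the request to that wire, and route it through its first connector, along the wire, and through its second connector.

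For any wire and block, consider the last interval assigned to that wire that contains the block. All other such intervals contain its first block, so there are $O(1)$ of them. Each connector is also used $O(1)$ times. Thus the congestion is $O(1)$.

Every other request using $F$ has at least half its bundle in one component $Q$ of $Y-F$, and it uses an edge of $F$ incident with $Q$. By (a), there are at most $8\omega N$ such requests for $Q$. They have a fractional routing in $Q$ with congestion 4. Route them by Corollary 5.2.

*Step 4: reducing the width.* Every remaining bundle lies in a component $Q$ of $Y-F$. Call a slab *marked* if it contains a root in $Q$, or an end in $Q$ of an edge of $F$. A block is *active* if it contains a marked slab. If $Q$ meets a connector, then it either contains the whole connector or is incident with an edge of $F$ in it. Therefore $Q$ misses the connectors of all inactive blocks.

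Call a slab *special* if it is marked, or is the first or last slab of an active block. There are at most $12\omega$ special slabs. Expose in $Q$ all links incident with them, and delete these links.

Let $Q'$ be a remaining component that contains a link. It lies in a maximal interval $J$ of nonspecial slabs and is not incident with $F$. It is therefore a component of the subgraph induced by $J$, and so is a section. There are three cases.

- The interval $J$ meets an active block. Then it lies within that block and omits its last slab. By Step 1, $Q'$ has width at most $3\omega/4$.
- The interval $J$ consists of inactive blocks, one of which has a connector. Then $Q'$ misses that connector, and hence all the wires meeting it. Its width is less than $\omega/4$.
- The interval $J$ is the last block, which has no connector. Again the width is at most $3\omega/4$.

This completes the round. ∎

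**Lemma 5.4** Suppose $X$ has bundled requests, and $q$ further requests that have a routing with congestion $\gamma\ge1$. For some $\beta=\operatorname{polylog}(qN)$, one can find an edge set $Z$ and a routing of the $q$ requests and of all bundled requests that use $Z$, such that:

1. the load is at most $\beta$ outside $Z$ and at most $\gamma\beta$ on $Z$;
2. every edge of $Z$ joins different components of $X-Z$;
3. each component of $X-Z$ is incident with at most $q\beta$ edges of $Z$.

**Proof:** If $q=0$, take $Z$ empty. Otherwise route the $q$ requests by Lemma 5.1. Let $Z$ consist of all links and all edges between pieces, in all layers.

Treat the layers in turn. First expose the at most $q$ edges between pieces. Every remaining bundle then lies in one piece. In each piece, apply Lemma 5.3 to the unrouted requests that use a link. Summing over the layers proves property 1.

In every layer, a component of $X-Z$ lies in one slab of one piece. This proves property 2. It is incident with at most $q$ edges between pieces and at most $2q$ links of that layer, which proves property 3. ∎

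## 6 Routing in General Networks

By the grid replacement of Section 3, we may assume that the graph in Theorem 3.3 has maximum degree 5. Sample $N=O(L)$ paths independently for each request from the fractional routing. With high probability, the requests are then bundled.

**Lemma 6.1** Let $X$ have maximum degree 5, bundled requests, and nonnegative vertex weights with positive total. One can find a partition of $V(X)$ into *clusters*, and a routing with congestion $\beta_1=\lambda^{O(1)}$ of all requests that use an edge between clusters. Every cluster has at most $\sigma$ boundary edges in $X$, and either is a single vertex or has at most half the total weight.

**Proof:** Call a set $Y$ *good* if every split of $Y$ into $A,B$ satisfies
$$e(A,B)\ge\alpha\min(\operatorname{out}(A),\operatorname{out}(B)),$$
where $\alpha=\Omega(1/\lambda^2)$ is fixed below.

We first recall the standard decomposition [8, 22]. A set with $b\le\sigma$ boundary edges can be partitioned into good sets, each with at most $b$ boundary edges, by cutting at most $b/2$ edges. Put $\alpha_0=1/(4\log\sigma+8)$. Split a part whenever Fact 2.1 finds a cut of $c<\alpha_0x$ edges, where $x$ is the smaller value of $\operatorname{out}$. The final parts are good with $\alpha=\Omega(\alpha_0/\log\sigma)$. Each split decreases $\sum_Y|\delta(Y)|\log|\delta(Y)|$ by at least
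$$x-2c(\log\sigma+2)\ge2c(\log\sigma+2).$$
The sum starts at most $b\log\sigma$, so at most $b/2$ edges are cut.

We maintain a partition into good clusters satisfying the boundary and weight conditions, starting with singletons. Form a graph $H$ with one vertex for each end of each edge between clusters. Join the two ends of each such edge. On the vertices belonging to each cluster, place a bounded-degree graph of edge expansion at least 1.

A cluster with $d$ boundary edges contains at most $2d$ ends of requests that go to other clusters. Distribute these ends among its vertices in $H$, at most two to each. The bundles induce demands within each cluster that total $O(1)$ at each vertex. By Fact 2.1, the requests between different clusters therefore have a fractional routing in $H$ with congestion $O(\lambda)$. Apply Theorem 4.1.

Suppose it returns a weak cut, with $c$ edges. Move the vertices of each cluster to the side containing most of them. By expansion, at most $c$ vertices move and the cut does not grow. Each side still has more than $3c$ vertices, and so spans more than $c$ edges between clusters. Take a side of at most half the total weight, and partition it afresh by the decomposition above. This decreases the number of edges between clusters, and we start again.

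Eventually we obtain a routing in $H$ with congestion $\beta'=O(\lambda^2)$. It gives paths in the graph of contracted clusters. Within a cluster $Y$, we must connect the consecutive boundary edges and request ends on these paths. We must also route the requests that have both ends in $Y$ and use $\delta(Y)$. There are $O(\sigma(\beta'+N))$ requests in all.

Consider a split of $Y$ into $A,B$ with $\operatorname{out}(A)\le\operatorname{out}(B)$. If it separates one of these requests, then either the end in $A$ comes from a boundary edge, or $A$ separates the original request. The number separated is thus at most
$$\beta'\operatorname{out}(A)+2|\delta_X(A)|=O(\beta'/\alpha)\,e(A,B).$$
Corollary 5.2 routes them inside $Y$ with congestion $\lambda^{O(1)}$. ∎

**Proof of Theorem 3.3:** Put $q_0=\sigma L^2$, and let $\beta=\lambda^{O(1)}$ be the bound of Lemma 5.4 for $q\le q_0$. Set
$$J=\lceil\log(q_0L^2)\rceil,\qquad\gamma_0=\beta+J\beta_1.$$
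Then $\gamma_0=\lambda^{O(1)}$, and $\gamma_0\le L$ because $m$ is large.

We prove the following by induction on the number of vertices. Let $X$ be an induced subgraph with bundled requests. Suppose that it also has a *pool* of at most $q_0$ further requests, with a routing of congestion at most $\gamma_0$. Then all these requests can be routed in $X$ with congestion $\gamma_0\beta$. The theorem is the case of an empty pool. A single vertex needs no routing.

Apply Lemma 5.4 to the pool. The load on $Z$ is at most $\gamma_0\beta$, and it will not change again. Every unrouted bundle lies in a component $Q$ of $X-Z$. Define the pool of $Q$ to consist of the nontrivial maximal subpaths, within $Q$, of the paths just constructed. It has congestion at most $\beta$.

An end of a path in this pool arises in one of three ways: from an old pool request, from a traversal of an edge of $Z$ incident with $Q$, or from a newly routed request. In the last case, the request uses an edge of $Z$ incident with $Q$. The number of ends is therefore at most
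$$2q_0+q_0\beta(\gamma_0\beta+4N)\le q_0L^2.$$

Now perform $J$ rounds. In each round, apply Lemma 6.1 to every current part with at least two vertices. The weight of a vertex is the number of pool ends at it, with one extra unit on an arbitrary vertex. Add the newly constructed paths to the pool, and pass the maximal subpaths to the clusters as before.

Each round increases the pool congestion by at most $\beta_1$, so it never exceeds $\gamma_0$. The edges between clusters receive their final loads in that round. If a part has $x$ pool ends, then each of its clusters with at least two vertices has at most
$$(x+1)/2+\sigma(\gamma_0+4N)$$
pool ends. After $J$ rounds, every such part has $O(\sigma L)$ pool ends, and hence at most $q_0$ pool requests.

All final parts are smaller than $X$. Apply the induction hypothesis in each, and substitute the resulting paths for its pool paths. These substitutions take place in disjoint induced subgraphs, so every edge has load at most $\gamma_0\beta=(\log\log m)^{O(1)}$. The parts that occur form a laminar family, so the algorithm runs in polynomial time. ∎
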